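\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Influence, Out-Degree, and Naive Sequential Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dasaratha and He's characterization of
learning by naive agents who move in sequence, receive Gaussian signals, and
follow a log-linear rule on a weighted network. Under a connectedness condition,
society learns completely if and only if the influence of each agent vanishes.
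On any network, complete learning fails if all but finitely many out-degrees are
at least $1+\epsilon$ for some $\epsilon>0$. Both directions of the first
statement follow from one Gaussian formula and one inequality between path
counts. For the second, we replace the original inductions and path
decomposition by an accounting identity: the influence-weighted average of the
out-degrees is always less than one. When late out-degrees are at least
$1+\epsilon$, the identity also gives an explicit lower bound on every agent's
probability of error in terms of the degree sequence and the signal variance.
\end{abstract}

\section{Introduction}

Suppose that farmers decide one after another how much land to give to a new
crop, each looking at a private soil test and at what some neighbors have
already planted. A farmer who treats three neighbors' choices as three separate
tests may be counting a single early test three times. The same can happen to an
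analyst who reads earlier forecasts, or to a reporter who reads earlier accounts
of a story. On which observation networks does such double counting keep society
from reaching the truth?

\citet{DH}, henceforth DH, answer this question for agents who have Gaussian
signals and follow a weighted log-linear rule. They measure the \emph{influence}
of one agent on another by a share of weighted network paths. Their main result
has two parts. Under a connectedness condition, society learns completely
exactly when each agent's influence tends to zero (their Proposition~2). And
complete learning fails whenever all but finitely many agents have out-degree at
least $1+\epsilon$ for some $\epsilon>0$ (their Proposition~3).

We prove both parts under the original hypotheses, as
Propositions~\ref{prop:char} and~\ref{prop:degree}. The whole argument is in
Appendices~\ref{app:first}--\ref{app:last}, and it invokes no earlier result on
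social learning.

The larger simplification is in the second part. DH modify the network, verify
connectedness by one induction, and prove an identity for degree-normalized path
weights by another. They then re-index a double sum over paths, bound it by a
geometric series, and transfer the bound back to the original network. All of
these steps can be replaced by evaluating the learning rule at a single signal
profile. If each agent's log signal is one minus her out-degree, then every log
action equals one. It follows that the influence-weighted average of the
out-degrees is below one. So the agents with out-degree at least $1+\epsilon$
hold less than $1/(1+\epsilon)$ of all influence, and the finitely many
exceptions hold the rest.

In the first part, the simplification is to do without tail estimates. DH treat
the two directions separately. For necessity they isolate an extreme signal and
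control the others by Markov's inequality; for sufficiency they combine a
uniform estimate on influence with Chebyshev's inequality. We start from the
exact distribution of an action, which DH compute later for their comparative
statics. It shows that on every network, connected or not, complete learning is
equivalent to the vanishing of the \emph{largest} influence. Connectedness is
then used once, through DH's concatenation inequality, to compare the largest
influence with that of finitely many agents. The ingredients of this part are
therefore theirs, and our contribution is a shorter route through them.

The identity also lets us bound the probability of error from the degree
sequence (Section~\ref{sec:error}). We do not revisit DH's results on uniform
weights, two groups, or disagreement.

\subsection{Related Literature}

\subsubsection{Influence in Networks}

That a weighted average of i.i.d.\ variables concentrates exactly when its
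largest weight vanishes is a classical principle; see \citet{JOP} and
\citet{Pruitt}. \citet{GJ} use it to characterize wise societies under DeGroot
updating, and our Lemma~\ref{lem:max} is a Gaussian instance of it. The harm
done by a few widely observed agents goes back to \citet{BG}.

The algebra behind our Lemma~\ref{lem:identity} is also familiar when
out-degrees are at most one. It then says that the absorption probabilities of a
Markov chain add up to one \citep{KS} or, in input--output analysis, that a unit
of final output embodies a unit of value added \citep{MB}. We apply it where the
``absorption probabilities'' of late agents are negative, which forces a large
weight onto the early agents.

\subsubsection{Sequential Learning with Naive Agents}

\citet{ER10} introduce agents who take each observed action to reflect private
information alone. \citet{ER14} show that a broad class of rules which neglect
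redundancy lead to confident and wrong beliefs with positive probability. The
insight that imitating more than one predecessor is harmful is due to them.
\citet{ABM} study naive heuristics with binary actions, and \citet{DHagg} study
rational agents in the Gaussian environment. For the two propositions considered
here, the proofs in DH are the only earlier ones we know.

\section{Model}

\subsection{Signals, Actions, and the Network}

The model is that of DH. A state $\omega$ is drawn uniformly from $\{0,1\}$.
Conditional on it, agents $i=1,2,\dots$ receive independent signals
$s_i\sim\mathcal N(2\omega-1,\sigma^2)$, where $\sigma>0$. Agent $i$ takes an
action $a_i\in(0,1)$, read as her belief that $\omega=1$. Her \emph{log signal}
is the log-likelihood ratio of $s_i$, and her \emph{log action} is the log odds
of $a_i$:
\[
\tilde s_i=\frac{(s_i+1)^2-(s_i-1)^2}{2\sigma^2}=\frac{2s_i}{\sigma^2},
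\qquad
\tilde a_i=\ln\frac{a_i}{1-a_i}.
\]

A \emph{network} assigns a weight $M_{i,j}\ge0$ to each pair $i>j$.\footnote{DH
take $M_{i,j}\in[0,1]$. We never need the upper bound.} The \emph{out-degree} of
$i$ is $d_i:=\sum_{j<i}M_{i,j}$. Throughout, agents follow the \emph{weighted
log-linear rule}
\begin{equation}\label{eq:rule}
\tilde a_i=\tilde s_i+\sum_{j<i}M_{i,j}\,\tilde a_j .
\end{equation}
In words, an agent adds up the weighted evidence in front of her as though no
two pieces of it had a common source.

\subsection{Complete Learning}

\begin{defn}
Society \emph{learns completely} when $a_n\to\omega$ in probability.
\end{defn}

Reversing the signs of all signals reverses the signs of all log actions, so the
two states are symmetric. Complete learning therefore means that
$\Prob[\tilde a_n>K\mid\omega=1]\to1$ for every real $K$.

\section{Social Influence and Learning}

We first write actions in terms of paths. We then prove the characterization of
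complete learning, and finally relate influence to out-degrees.

\subsection{Paths and Influence}

A \emph{path} from $n$ to $i$ is a sequence $n=i_0>i_1>\dots>i_L=i$ with
$L\ge0$. Its weight is $\prod_{\ell<L}M_{i_\ell,i_{\ell+1}}$. Let $b_{n,i}$ be
the total weight of these paths, so that $b_{n,n}=1$ and $b_{n,i}=0$ for $i>n$.
Write $\vec b_n=(b_{n,1},\dots,b_{n,n})$. The following is DH's Proposition~1,
which we reprove for completeness.

\begin{lem}\label{lem:paths}
On any network and for every signal profile,
$\tilde a_n=\sum_{i\le n}b_{n,i}\,\tilde s_i$.
\end{lem}

\begin{defn}
The \emph{influence} of $i$ on $n$ is $\I(i\to n):=b_{n,i}/\|\vec b_n\|_1$. The
\emph{largest influence} on $n$ is $m_n:=\max_{i\le n}\I(i\to n)$.
\end{defn}

We include an agent's influence on herself, so the influences on $n$ are
nonnegative and sum to one.

\subsection{Condition for Complete Learning}

All the probability needed for the two main propositions is in the next lemma.

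\begin{lem}\label{lem:max}
On any network, society learns completely if and only if $m_n\to0$.
\end{lem}

The reason is that, given the state, $\tilde a_n$ is Gaussian with a standard
deviation bounded away from zero. Such a variable tends to infinity in
probability exactly when the ratio of its mean to its standard deviation does.
That ratio is large exactly when no single signal carries much of the weight.

The agent who attains $m_n$ can change with $n$. On the empty network, for
instance, each fixed agent's influence vanishes while $m_n=1$. DH's condition
rules this out.

\begin{defn}\label{def:conn}
The \emph{connectedness condition} holds if, for some integer $N$ and some
$C>0$, every agent $i>N$ has $b_{i,j}\ge C$ for at least one $j<N$.
\end{defn}

\begin{prop}[DH, Proposition 2]\label{prop:char}
Under the connectedness condition, complete learning is equivalent to
$\lim_{n\to\infty}\I(i\to n)=0$ for every $i$.
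\end{prop}

The idea is that a path from $n$ to $i$ can be continued to an early agent, who
thereby inherits a fixed fraction of $i$'s influence. So the largest influence
is, up to a constant factor, that of one of the first $N$ agents. In particular,
only those $N$ limits need to be checked.

\subsection{Out-Degrees and Influence}

The next identity is the main step of the paper.

\begin{lem}\label{lem:identity}
On any network and for every $n$,
\[
\sum_{i\le n}\I(i\to n)\,d_i=1-\I(n\to n)<1 .
\]
\end{lem}

In words, an agent drawn in proportion to her influence on $n$ has less than one
neighbor on average, however dense the network is. For a combinatorial reading,
note that $b_{n,i}d_i$ is the weight of the paths from $n$ whose last link
leaves $i$. Summing over $i$ counts every path from $n$ once, except for the
path with no links.

\begin{prop}[DH, Proposition 3]\label{prop:degree}
Consider any network on which $d_i\ge1+\epsilon$ for all $i>N$, where
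$\epsilon>0$ and $N\ge1$. Then
\[
\sum_{i\le N}\I(i\to n)>\frac{\epsilon}{1+\epsilon}\qquad\text{for every }n,
\]
and complete learning fails.
\end{prop}

The constant $\epsilon/(1+\epsilon)$ is the one that DH reach at the end of
their proof. Since Lemma~\ref{lem:max} holds on every network, we do not have to
verify connectedness along the way.

\begin{rem}\label{rem:low}
Complete learning also fails if $d_i\le1-\epsilon$ for all $i>N$, where
$\epsilon>0$. In this case Lemma~\ref{lem:identity} gives
$1\le m_n\bigl(1+\sum_{i\le N}d_i\bigr)+(1-\epsilon)$, so $m_n$ is bounded away
from zero. Hence, if out-degrees converge and society learns completely, their
limit must be one.
\end{rem}

This accounts for the knife edge in DH's Example~1.

\begin{example}
Let $M_{i,j}=\delta^{i-j}$ with $\delta\ge0$. The out-degrees increase to
$\sum_{k\ge1}\delta^k\in[0,\infty]$, so complete learning requires
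$\delta=\frac12$. At that value there are $2^{n-i-1}$ paths from $n$ to any
$i<n$, each of weight $2^{-(n-i)}$. Thus $b_{n,i}=\frac12$ and $m_n=2/(n+1)$,
and society learns completely by Lemma~\ref{lem:max}.
\end{example}

\section{Probability of Error and Network Structure}\label{sec:error}

DH's Proposition~4 expresses an agent's accuracy through her path counts; it is
the case $K=0$ of equation~\eqref{eq:gauss} below. Combined with
Lemma~\ref{lem:identity}, it gives a bound for which no paths have to be
counted. Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{prop:error}
Suppose $d_i\ge1+\epsilon$ for all $i>N$, where $\epsilon>0$ and $N\ge1$, and
put $D:=\bigl(\sum_{i\le N}\max\{1+\epsilon-d_i,0\}^2\bigr)^{1/2}$. Then for
every $n$,
\[
\Prob[\tilde a_n<0\mid\omega=1]
>\Phi\left(-\frac{D}{\sigma\epsilon}\right)
\ge\Phi\left(-\frac{(1+\epsilon)\sqrt N}{\sigma\epsilon}\right).
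\]
\end{prop}

That is, no agent is as likely to favor the true state as a Bayesian holding
$(D/\epsilon)^2$ signals' worth of precision. To illustrate, the complete
network has $d_i=i-1$. Taking $\epsilon=3$ and $N=4$ gives $D^2=30$ and the
bound $\Phi(-\sqrt{10/3}/\sigma)$. The exact long-run probability of error,
computed in DH's Proposition~5, is $\Phi(-\sqrt3/\sigma)$.

\section{Conclusion}

In the Gaussian log-linear model, complete learning depends only on the largest
influence. Both parts of DH's result come from extending paths at their far end.
Extending them to an early agent gives the characterization under
connectedness, and extending them by one link gives the obstruction from
out-degrees.

Neither of these two steps involves the signal distribution. Our proof of
Lemma~\ref{lem:max} does rely on the model's Gaussian signals. For other
distributions, one would need tail estimates like those of DH at that point.

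\appendix
\bigskip
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:paths}}\label{app:first}
\begin{proof}
Sorting paths by their first link gives $b_{n,i}=\sum_{j<n}M_{n,j}b_{j,i}$ for
$i<n$. As $b_{n,n}=1$, the numbers $\sum_i b_{n,i}\tilde s_i$ solve the
recursion~\eqref{eq:rule}, whose solution is unique.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}
\begin{proof}
Let $r_n:=\|\vec b_n\|_2/\|\vec b_n\|_1$. By Lemma~\ref{lem:paths}, given
$\omega=1$ the log action $\tilde a_n$ is Gaussian with mean
$2\|\vec b_n\|_1/\sigma^2$ and standard deviation $2\|\vec b_n\|_2/\sigma$. So
for every real $K$,
\begin{equation}\label{eq:gauss}
\Prob[\tilde a_n>K\mid\omega=1]
=\Phi\left(\frac{1}{\sigma r_n}-\frac{\sigma K}{2\|\vec b_n\|_2}\right).
\end{equation}
Since $\|\vec b_n\|_2\ge b_{n,n}=1$, this tends to one if and only if $r_n\to0$.
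Finally, $r_n^2=\sum_i\I(i\to n)^2$ lies between $m_n^2$ and $m_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:char}}
\begin{proof}
Take $N$ and $C$ as in Definition~\ref{def:conn}, with $C\le1$. Every agent $i$
has some $j\le N$ with $b_{i,j}\ge C$ (if $i\le N$, take $j=i$). The paths from
$n$ to $j$ that visit $i$ have total weight $b_{n,i}b_{i,j}$, so
$b_{n,j}\ge Cb_{n,i}$. Therefore
\[
C\,m_n\le\max_{j\le N}\I(j\to n).
\]
If each agent's influence vanishes, it follows that $m_n\to0$. The converse
holds because $\I(i\to n)\le m_n$. Now apply Lemma~\ref{lem:max}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:identity}}
\begin{proof}
At the signal profile $\tilde s_i=1-d_i$, the solution of~\eqref{eq:rule} is
$\tilde a_i=1$ for all $i$. So Lemma~\ref{lem:paths} gives
$\sum_i b_{n,i}(1-d_i)=1=b_{n,n}$. Divide by $\|\vec b_n\|_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:degree}}\label{app:last}
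\begin{proof}
By Lemma~\ref{lem:identity},
\[
(1+\epsilon)\sum_{i>N}\I(i\to n)\le\sum_i\I(i\to n)\,d_i<1 .
\]
Influences sum to one, so $\sum_{i\le N}\I(i\to n)>\epsilon/(1+\epsilon)$. Hence
$m_n>\epsilon/(N(1+\epsilon))$ for all $n$, and complete learning fails by
Lemma~\ref{lem:max}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:error}}
\begin{proof}
By Lemma~\ref{lem:identity} and the Cauchy--Schwarz inequality,
\[
\epsilon<\sum_i\I(i\to n)(1+\epsilon-d_i)
\le\sum_{i\le N}\I(i\to n)\max\{1+\epsilon-d_i,0\}\le r_nD .
\]
By~\eqref{eq:gauss} with $K=0$, the probability of error is
$\Phi(-1/(\sigma r_n))$, which therefore exceeds $\Phi(-D/(\sigma\epsilon))$.
The second inequality follows from $D\le(1+\epsilon)\sqrt N$.
\end{proof}

\end{document}
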